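\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\sgn}{\mathsf{sgn}}
\DeclareMathOperator{\Dg}{\mathsf{diag}}
\DeclareMathOperator{\avg}{\mathsf{avg}}
\DeclareMathOperator{\gm}{\mathsf{gm}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{\LARGE\bf Homophily-Based Appraisals and Influence-Based Opinions: Global Convergence, and Social Balance in Large Groups with Uniformly Random Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Cui, Mei, D\"orfler and Buss introduced a model in which $n$ agents appraise each other by comparing their opinions on $m$ issues, and then revise these opinions according to the appraisals. They obtained convergence to social balance under the hypothesis that the appraisals do not vanish, and supported this hypothesis by simulations with independent uniform initial opinions. We prove two results that do not assume it. First, opinions and appraisals converge from every initial condition in which each agent has a non-zero opinion vector. Second, for every fixed $m\ge2$ and independent initial opinions uniform on $[-1,1]$, the hypothesis holds, and the entire network reaches social balance, with probability tending to one as $n\to\infty$. In this regime, balance first occurs at time $\log n/(2\log\lambda_m)+O(\log\log n)$ and the limiting opinions have size $n^{-\gamma_m+o(1)}$, for constants $\lambda_m\in(2,3)$ and $\gamma_m>0$. Moreover, the limiting opinions are asymptotically concentrated on a single issue. Whether balance is reached from almost every initial condition for a fixed $n$ remains open.
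\end{abstract}
\begin{keywords}
structural balance, appraisal dynamics, opinion dynamics, random initial conditions
\end{keywords}

\section{INTRODUCTION}

\paragraph{Motivation and problem description}
People tend to like those who agree with them, and to move their opinions towards those they like and away from those they dislike. Liu et al.~\cite{liu} turned this feedback into a discrete-time model. Their main theorem relates social balance and modulus consensus to the \emph{non-vanishing appraisal condition}, which requires all appraisals to stay eventually bounded away from zero.

This condition concerns the whole future of a trajectory. The theorem does not say what happens when it fails, and the evidence in~\cite{liu} that it typically holds is a Monte Carlo experiment with independent uniform initial opinions. In this paper we describe the limit of every trajectory. We also prove the prediction of that experiment for large groups and any fixed number of issues.

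\paragraph{Literature Review}
Social balance goes back to Heider~\cite{heider}, and its role in opinion dynamics on signed networks to Altafini~\cite{altafini}. For the appraisal dynamics $\dot X=X^2$, Marvel et al.~\cite{marvel} used a closed-form solution to prove that random initial conditions lead to balance with probability tending to one as the group grows. Our main theorem is a statement of the same type. The non-vanishing condition comes from Mei et al.~\cite{mei}. It appears again in~\cite{liu24}, where person-to-person homophily is added to the model of~\cite{liu}, and a corresponding equivalence theorem and sufficient conditions are given.

For two related models, dichotomies are known. De Pasquale and Valcher~\cite{dpv} keep only the signs of the appraisals, and show that either balance is reached or the opinions tend to zero. Wang, Luo and Gao~\cite{wlg} obtain this alternative for generic initial conditions of a continuous-time, single-issue model. Almost sure convergence to balance is known for gossip-like models, where the updates themselves are random~\cite{gossip}. We know of no earlier proof of global convergence, or of balance with high probability, for the model of~\cite{liu} with several issues.

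\paragraph{Contributions}
Theorem~\ref{thm:global} shows that every trajectory without zero rows converges, and that the non-zero limiting opinions are pairwise equal, opposite or orthogonal. Theorem~\ref{thm:main} is the main result. For fixed $m\ge2$, independent uniform initial opinions and $n\to\infty$, it shows that all agents reach balance with high probability. It also determines the time this takes, and the size and direction of the limiting opinions.

The main difficulty is that an infinite uniform population never reaches balance: its opinions shrink to zero. Balance is produced by the amplification of sampling noise. We show that the fastest growing perturbations favor individual issues, and that a lead of one issue is at least squared at every step. We then exclude the possibility that even one agent stays between the factions. The general techniques used are standard: nested convex hulls as in~\cite{moreau}, Birkhoff's contraction theorem as used for matrix scaling in~\cite{fl}, reflection inequalities, and the resampling of one agent.

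\paragraph{Organization}
Section II fixes the notation and recalls the model. Section III contains the results and their proofs. Section IV gives examples that delimit them, and Section V concludes.

\section{Notations, Definitions, and Model Set-Up}

\emph{Notations:} The main symbols are listed in Table~\ref{tab}. A function on $\mathbb R^m$ is \emph{unconditional} if it is invariant under sign changes of the coordinates. It is \emph{symmetric} if it is also invariant under their permutations. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line.

\begin{table}[h]
\caption{Notations}\label{tab}
\centering
\begin{tabular}{ll}
\hline
$y_i\in\mathbb R^m$, $\hat y_i$ & Transposed $i$th row of $Y$, and $y_i/\|y_i\|$\\
$\mathcal S_{nz\text{-}row}$ & Matrices in $\mathbb R^{n\times m}$ without zero rows\\
$|X|$, $G(X)$ & Entry-wise absolute value of $X$, and the signed graph of $X$\\
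$\|\cdot\|$, $\|\cdot\|_F$ & Euclidean or operator norm, and Frobenius norm\\
$\avg_j$, $\gm_j$ & Arithmetic and geometric mean over $j=1,\dots,n$\\
$\mathbf 1_n$, $\mathbf e_k$ & All-ones vector, and $k$th coordinate vector\\
$\mu$, $\mathbb U$ & Uniform law on $[-1,1]^m$, and the boundary of this cube\\
$\E$, $\E_k$ & Expectation over $x\sim\mu$, and the same with $x_k$ set to $1$\\
\hline
\end{tabular}
\end{table}

\begin{definition}[Social balance \cite{heider,liu}]
The network $G(X)$ is \emph{balanced} if $X_{ii}>0$ and $X_{ij}X_{jk}X_{ki}>0$ for all $i,j,k$.
\end{definition}

\begin{definition}[Non-vanishing appraisals \cite{mei}]
A sequence $X(t)$ is \emph{non-vanishing} if $\liminf_{t\to\infty}\min_{i,j}|X_{ij}(t)|>0$.
\end{definition}

\subsection{Model Description}

\begin{definition}[The interplay model \cite{liu}]
For $Y(0)\in\mathcal S_{nz\text{-}row}$, the appraisals $X(t)$ and opinions $Y(t)$ evolve by
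\begin{align*}
X(t+1)&=\Dg(|Y(t)|\mathbf 1_m)^{-1}Y(t)Y(t)^\top,\\
Y(t+1)&=\Dg(|X(t+1)|\mathbf 1_n)^{-1}X(t+1)Y(t).
\end{align*}
\end{definition}

Marking the next time step by $+$, we can write the model as
\begin{equation}\label{eq:model}
y_i^+=\frac{\sum_j\ip{y_i}{y_j}y_j}{\sum_j|\ip{y_i}{y_j}|}
=\frac{Sy_i}{\avg_j|\ip{y_i}{y_j}|},\qquad S=\avg_j y_jy_j^\top .
\end{equation}

We will also use a description in terms of the initial opinions $x_i=y_i(0)$. Let $\nu$ be a probability measure on the cube whose support spans $\mathbb R^m$. For an invertible matrix $M$ and a positive function $N$, put
\[
P=M^\top M,\qquad \Sigma=\int\frac{xx^\top}{N(x)^2}\,d\nu,\qquad H(v)=\int\frac{|\ip vx|}{N(x)}\,d\nu .
\]
Up to positive scalar factors, define
\begin{equation}\label{eq:reduced}
M^+\propto M\Sigma P,\qquad P^+\propto P\Sigma P\Sigma P,\qquad N^+(x)\propto H(Px).
\end{equation}
Take $\nu=\mu_n$, the empirical measure of the $x_i$, and start from $M_0=I$, $N_0\equiv1$. Substitution into~\eqref{eq:model} gives, for $t\ge1$,
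\begin{equation}\label{eq:rep}
y_i(t)=c_t\frac{M_tu_i}{N_t(u_i)},\qquad u_i=\frac{x_i}{\|x_i\|_\infty}\in\mathbb U,
\end{equation}
where $c_t>0$ and $N_t$ is a norm. We always normalize $\|M_t\|_F^2=\operatorname{tr}P_t=m$. The choice $\nu=\mu$ gives the \emph{infinite-population dynamics}.

If $x_i\sim\mu$, then $u_i$ is uniform on $\mathbb U$ and independent of $\|x_i\|_\infty$. In particular,
\begin{equation}\label{eq:faces}
\E f=\frac1m\sum_{k=1}^m\E_kf\qquad\text{if $f$ is even and homogeneous of degree }0.
\end{equation}

\section{Theoretical Analysis}

\subsection{Arbitrary Initial Conditions}

\begin{lemma}[Finite-time behavior]\label{lem:finite}
For every $Y\in\mathcal S_{nz\text{-}row}$:
\begin{enumerate}
\item[i)] $\|y_i^+\|^2\ge\hat y_i^\top S\hat y_i\ge\|y_i\|^2/n$, so $\mathcal S_{nz\text{-}row}$ is invariant;
\item[ii)] $y_i^+\in\operatorname{conv}\{\pm y_1,\dots,\pm y_n\}$;
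\item[iii)] $(\gm_i\|y_i^+\|)^2\ge\gm_i(\hat y_i^\top S\hat y_i)\ge(\gm_i\|y_i\|)^2/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz,
\[
\ip{y_i^+}{\hat y_i}=\frac{\avg_j\ip{y_j}{\hat y_i}^2}{\avg_j|\ip{y_j}{\hat y_i}|}\ge(\hat y_i^\top S\hat y_i)^{1/2},
\]
which gives i). Statement ii) is read off~\eqref{eq:model}. With $S^\dagger$ the pseudo-inverse, Cauchy--Schwarz also gives $\hat y_i^\top S\hat y_i\ge\|y_i\|^2/(y_i^\top S^\dagger y_i)$. The denominators have arithmetic mean $\operatorname{rank}S\le m$, and iii) follows.
\end{proof}

\begin{thm}[Global convergence]\label{thm:global}
Let $Y(0)\in\mathcal S_{nz\text{-}row}$.
\begin{enumerate}
\item[a)] Both $Y(t)$ and $X(t)$ converge. There are pairwise orthogonal non-zero vectors $v_1,\dots,v_r$, with $r\ge0$, such that every $y_i(t)$ tends to an element of $\{0,\pm v_1,\dots,\pm v_r\}$. If $y_i(t)\to0$, then row $i$ and column $i$ of $X(t)$ tend to zero.
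\item[b)] The following are equivalent:
\begin{enumerate}
\item[i)] $X(t)$ is non-vanishing;
\item[ii)] $Y(t)\to\rho a^\top$ for some $\rho\in\{\pm1\}^n$ and $a\ne0$;
\item[iii)] $G(X(t))$ is balanced for one $t$;
\item[iv)] $G(X(t))$ is balanced for all large $t$.
\end{enumerate}
\end{enumerate}
\end{thm}

\begin{proof}
The sets $\operatorname{conv}\{\pm y_i(t)\}$ decrease to a compact set $\mathcal C$. If $\mathcal C=\{0\}$, then $Y(t)\to0$. Otherwise, take any sequence of times $t_k\to\infty$. Pass to a subsequence along which $y_i(t_k+s)\to\bar y_i(s)$ for all $i$ and all $s\ge0$. Then $\mathcal C=\operatorname{conv}\{\pm\bar y_i(s)\}$ for every $s$, so $\mathcal C$ is a polytope.

If $\bar y_i(s)\neq0$, then $\bar y_i(s+1)$ is non-zero by Lemma~\ref{lem:finite} and is given by~\eqref{eq:model}. It is thus a convex combination of points of $\mathcal C$ in which $\bar y_i(s)$ has positive weight. Consequently:
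\begin{itemize}
\item[$(*)$] if $\bar y_i(s)\ne0$ and $\bar y_i(s+1)$ is a vertex $v$ of $\mathcal C$, then $\bar y_i(s)=v$, and each $\bar y_j(s)$ equals $\pm v$ or is orthogonal to $v$.
\end{itemize}
The set of non-zero agents increases with $s$, so it is constant from some $s_0$ on. Every vertex is of the form $\pm\bar y_i(s_0+1)$, so $(*)$ applies to all vertices at time $s_0$. Hence the vertices are $\pm v_1,\dots,\pm v_r$ with orthogonal $v_k$. Moreover, each $\bar y_j(s_0)$ is either a vertex, or orthogonal to all vertices and therefore zero.

If $\bar y_i(0)\ne0$, then $\bar y_i(s_0)$ is a vertex. Applying $(*)$ backwards, with $s_0\ge1$, shows that $\bar y_i(0)=\bar y_i(1)$ is that vertex. So every limit point of $(y_i(t),y_i(t+1))$ is $(0,0)$, $(0,v)$ or $(v,v)$ for a vertex $v$. Thus $y_i(t)$ approaches a finite set, and at late times it cannot leave a small neighborhood of a vertex. It therefore converges.

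If the limit of $y_i(t)$ is non-zero, row $i$ of $X(t)$ converges by continuity. If it is zero, then $|X_{ij}^+|\le|\ip{\hat y_i}{y_j}|\le\sqrt n\|y_i^+\|\to0$ and $|X^+_{ji}|\le\|y_i\|\to0$. This proves a).

For b), statement i) implies ii) by a). Clearly ii) implies i) and iv), and iv) implies iii). Under iii), there are signs $\rho_i$ such that, at some time, all $\ip{\rho_iy_i}{\rho_jy_j}$ are positive. The vectors $\rho_iy_i$ are then updated by a stochastic matrix, so their smallest inner product never decreases. The entries of these stochastic matrices are therefore bounded below by a positive constant. Hence the $\rho_iy_i$ converge to a common point $a\neq0$ of their convex hull.
\end{proof}

\begin{remark}
The equivalence of i), ii) and iv) is stated in \cite[Theorem 2]{liu}, for trajectories assumed to remain in $\mathcal S_{nz\text{-}row}$. We included a proof because it is needed below. The main new content of Theorem~\ref{thm:global} is part a).
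\end{remark}

\subsection{The Infinite-Population Dynamics}

From now on $m\ge2$ is fixed. In this subsection $\nu=\mu$. We first show that an issue which is ahead of another one increases its lead.

\begin{lemma}[Amplification of a lead]\label{lem:lead}
Start~\eqref{eq:reduced} at time $1$ from a positive diagonal matrix $P_1$ and a symmetric norm $N_1$. Then all $P_t$ are diagonal. If $p_t=(P_t)_{kk}/(P_t)_{ll}$ satisfies $p_1\ge1$, then $p_{t+1}\ge p_t^2$ for all $t\ge1$.
\end{lemma}

\begin{proof}
By induction, $N_t$ and $H_t$ are unconditional, and $\Sigma_t$ and $P_t$ are diagonal. Take $(k,l)=(1,2)$ and let $\pi$ exchange these coordinates. Let $\mathcal K$ be the cone of unconditional functions $g$ with $g(x)\ge g(\pi x)$ whenever $|x_1|\ge|x_2|$.

\emph{Step 1: reflection.} We use the following elementary fact.
\begin{itemize}
\item[(M)] If $a\ge a'\ge0$ and $b\ge b'\ge0$, then each of $(ab',a'b)$ and $(a'b,ab')$ lies entry-wise below a convex combination of $(ab,a'b')$ and $(a'b',ab)$.
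\end{itemize}
For integrable $g$ with compact support, it implies
\begin{equation}\label{eq:reflect}
g\in\mathcal K\quad\Longrightarrow\quad \tilde g\in\mathcal K,\qquad\text{where }\tilde g(v)=\int|\ip vx|g(x)\,dx .
\end{equation}
Indeed, let $\Gamma_0(x,v)$ be the average of $|\sum_k\pm x_kv_k|$ over all signs. It is a symmetric norm of $(x_kv_k)_k$, and
\[
\tilde g(v)-\tilde g(\pi v)=\int_{|x_1|\ge|x_2|}\big(g(x)-g(\pi x)\big)\big(\Gamma_0(x,v)-\Gamma_0(x,\pi v)\big)\,dx .
\]
For $|v_1|\ge|v_2|$ both factors are non-negative, the second by (M).

\emph{Step 2: an inequality for the cube.} Let $H$ be a norm with $-H\in\mathcal K$, and let $P$ be positive diagonal with $r=P_{22}/P_{11}\le1$. We claim that
\begin{equation}\label{eq:cube}
\E\frac{x_1^2}{H(Px)^2}\ge r\,\E\frac{x_2^2}{H(Px)^2}.
\end{equation}
Scale so that $P_{11}=1$, put $v=Px$, and fix $v'=(v_3,\dots,v_m)$. It suffices to show that
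\[
I=\int_0^1\!\!\int_0^r(rv_1^2-v_2^2)H(v)^{-2}\,dv_2\,dv_1\ge0 .
\]
Where $v_2>v_1$, the first factor is negative, so replacing $H(v)$ by $H(\pi v)\le H(v)$ decreases $I$. Write the larger and the smaller of $v_1,v_2$ as $\varrho$ and $\varrho s$. We get $I\ge\int_0^1\!\int_0^1\psi\,\omega\,d\varrho\,ds$, where
\[
\psi=H(1,s,v'/\varrho)^{-2},\qquad
\omega=\varrho\big[(r-s^2)1_{\varrho\le\min(1,r/s)}-(1-rs^2)1_{\varrho\le r}\big].
\]
The function $\psi$ is non-decreasing in $\varrho$ and non-increasing in $s$.

Fix $s$. We have $\omega\ge0$ for $\varrho>\sqrt r$. We also have $\int_0^{\varrho_0}\omega\,d\varrho\le0$ for every $\varrho_0\le\sqrt r$. For $s\ge\sqrt r$ this holds because $\omega\le0$. For $s<\sqrt r$, the function $\omega$ changes sign only at $\varrho=r$, from negative to positive, and its integral up to $\sqrt r$ is $-\frac12rs^2(1-r^2)$. Integration by parts in $\varrho$ now gives
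\[
\int_0^1\psi\omega\,d\varrho\ge\psi(\sqrt r,s)\,\bar\omega(s),\qquad
\bar\omega(s)=\tfrac12\big[(r-s^2)\min(1,r/s)^2-(1-rs^2)r^2\big].
\]
The function $\bar\omega$ is non-increasing on $[0,1]$ and has integral zero. Chebyshev's integral inequality yields $I\ge0$.

\emph{Step 3: induction.} Put $P_0=I$ and $H_0=N_1$, so that $N_t\propto H_{t-1}\circ P_{t-1}$ for all $t\ge1$. We prove
\[
N_t\in\mathcal K,\qquad -H_{t-1}\in\mathcal K,\qquad p_t\ge p_{t-1}^2\ge1 .
\]
This is true for $t=1$. Assume it for $t$. By~\eqref{eq:cube}, $(\Sigma_t)_{11}/(\Sigma_t)_{22}\ge1/p_{t-1}$, so $p_{t+1}\ge p_t^3/p_{t-1}^2\ge p_t^2$. Applying~\eqref{eq:reflect} to $-1/N_t$, restricted to the cube, gives $-H_t\in\mathcal K$. Finally, with $R=P_{t-1}P_t^{-1}$,
\[
N_{t+1}(v)\propto\int|\ip vx|\,\frac{1_{P_t[-1,1]^m}(x)}{H_{t-1}(Rx)}\,dx .
\]
The indicator belongs to $\mathcal K$ because $p_t\ge1$. Since $R_{11}\le R_{22}$ and $-H_{t-1}\in\mathcal K$, fact (M) gives $H_{t-1}(Rx)\le H_{t-1}(R\pi x)$ for $|x_1|\ge|x_2|$. So the quotient belongs to $\mathcal K$, and $N_{t+1}\in\mathcal K$ by~\eqref{eq:reflect}.
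\end{proof}

Next we study the trajectory on which no issue has a lead. From $M_0=I$ and $N_0^*\equiv1$, the infinite-population dynamics produces $P_t=I$ and symmetric norms $N_t^*$, $t\ge1$.

On symmetric functions, the kernel $|\ip vx|$ may be replaced by its average over signed permutations of $x$. This average is continuous and positive on $\mathbb U\times\mathbb U$. By Birkhoff's theorem~\cite{birkhoff}, an integral operator with such a kernel strictly contracts Hilbert's projective metric. The map $N\mapsto1/N$ is an isometry of that metric. Hence, up to scaling, $N_t^*$ converges exponentially fast, uniformly on $\mathbb U$, to a symmetric norm $h$. We scale $h$ so that
\begin{equation}\label{eq:h}
h(v)=\E\big[w(x)|\ip vx|\big],\qquad w=1/h .
\end{equation}
The cosine transform $f\mapsto\int_{S^{m-1}}|\ip\cdot x|f(x)\,dx$ is a bounded map from $C(S^{m-1})$ to $C^2(S^{m-1})$~\cite{lonke}. So $h$ is $C^2$ away from the origin. Define
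\[
\sigma=\E[w^2x_1^2],\qquad q=\frac{\E_1[w^2x_2^2]}{\E_1[w^2]},\qquad \ell_k=\frac{x_k\partial_kh}{h}.
\]
The $\ell_k$ are non-negative and sum to one. Since $w|x_1|\le1/h(\mathbf e_1)$, with strict inequality on a set of positive measure, \eqref{eq:h} gives $0<\sigma<1$.

\begin{lemma}[The symmetric profile]\label{lem:h}
For any $v'\in\mathbb R^{m-2}$, let $g(s)=h(1,s,v')$ for $s\in[0,1]$. Then:
\begin{enumerate}
\item[i)] $g(s)/(1+s)$ and $g'(s)/s$ are non-increasing;
\item[ii)] $g(0)\ge\frac23g(1)$;
\item[iii)] $q<0.2841$ if $m=2$, and $1-3q\ge\frac4{5(m+5)}$ if $m\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity and symmetry give $\partial_1h\ge\partial_2h\ge0$ when $v_1\ge v_2\ge0$. Euler's identity then gives $(1+s)g'\le g$, which is the first claim in i).

For the second claim, put $Z=\sum_{k\ne2}v_kx_k$. Averaging over signs in~\eqref{eq:h} gives
\[
\partial_2h(v)=\E\big[w|x_2|\,1_{|Z|<|x_2|v_2}\big],\qquad v_2\ge0 .
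\]
For fixed $x_2$, the weight $w$ on the cube is a mixture of indicators of centrally symmetric convex sets. By Brunn's theorem, the parallel sections of such a set have volumes that decrease with the distance from the center. So, if some $v_k$ with $k\ne2$ is non-zero, the weighted density of $|Z|$ is non-increasing. Thus $\partial_2h$ is concave in $v_2\ge0$ and vanishes at $v_2=0$. This proves i). By symmetry, the same concavity holds in every coordinate.

For ii), write the larger and the smaller of $|x_1|,|x_2|$ as $\varrho$ and $\varrho s$. Given $\varrho$ and $x'=(x_3,\dots,x_m)$, the variable $s$ is uniform on $[0,1]$. Put $r=|\ip{v'}{x'}|/\varrho$. Averaging~\eqref{eq:h} over the signs and the order of $x_1,x_2$ gives
\[
3g(0)-2g(1)=\tfrac12\E\big[\varrho\,w(\varrho,\varrho s,x')f_r(s)\big],
\]
where
\[
f_r(s)=3\max(1,r)+3\max(s,r)-2\max(1+s,r)-2\max(1-s,r).
\]
If $r\ge1/3$, then $f_r\ge0$. If $r<1/3$, then $f_r(s)\ge\min(3s-1,1)$. This lower bound changes sign once, from negative to positive, and
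\[
\int_0^1\frac{\min(3s-1,1)}{1+s}\,ds=2-4\log\tfrac53+\log\tfrac65>0 .
\]
Since $(1+s)w(\varrho,\varrho s,x')$ is non-decreasing in $s$ by i), statement ii) follows.

For iii), put $\kappa(s)=\partial_1h(1,s,v')$ and $\kappa_1=\kappa(1)=g'(1)$. Statement i) and the supporting hyperplane of $h$ at $(1,1,v')$ give
\begin{equation}\label{eq:gbounds}
g'(s)\ge\kappa_1s,\qquad g(s)\ge\kappa_1(1+s).
\end{equation}
If $m=2$, then $g(1)=2\kappa_1$. Hence $g\le\kappa_1(3+s^2)/2$ and $g'/g\ge2s/(3+s^2)$, so $g/(3+s^2)$ is non-decreasing. By Chebyshev's inequality,
\[
q\le\frac{\int_0^1s^2(3+s^2)^{-2}ds}{\int_0^1(3+s^2)^{-2}ds}=\frac{12\pi}{3\sqrt3+2\pi}-3<0.2841 .
\]

Let $m\ge3$. The concavity proved above gives $\partial_{11}h(1,s,v')\le\kappa(s)$. The Hessian of $h$ is positive semidefinite, so $|\kappa'|\le\sqrt{\kappa g''}$. Therefore
\[
\sqrt{\kappa(s)}\le\sqrt{\kappa_1}+\tfrac12\sqrt{(1-s)(\kappa_1-g'(s))}\le\tfrac12(3-s)\sqrt{\kappa_1}.
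\]
Let $V(s)=\frac14s(1-s^2)(9-11s^2)$ and $V_+=\max(V,0)$. We add $\kappa_1\int_0^1(Vg^{-3})'ds=0$ and use~\eqref{eq:gbounds}, noting that $3V_+\le15s(1-s^2)$. This gives
\begin{align*}
\int_0^1\frac{15s(1-s^2)g'-\kappa}{g^3}\,ds
&=\int_0^1\frac{\big(15s(1-s^2)-3\kappa_1V/g\big)g'+\kappa_1V'-\kappa}{g^3}\,ds\\
&\ge\kappa_1\int_0^1\Big[15s^2(1-s^2)-\frac{3sV_+}{1+s}+V'-\frac{(3-s)^2}4\Big]\frac{ds}{g^3}.
\end{align*}
The bracket equals
\[
\tfrac14s(1-s)\min\{6+5s+5s^2,\ 6-22s+5s^2+33s^3\}.
\]
It is non-negative, because the minimum of the cubic on $[0,1]$, attained at $(\sqrt{2203}-5)/99$, exceeds $0.08$.

Put $I_0=\E_1[w^2(1-x_2^2)\ell_2]$. Integrating the last inequality over $v'$ gives $\E_1[w^2\ell_1]\le15I_0$. Since $g'/(sg^3)$ is non-increasing, Chebyshev's inequality for the measure $s^2ds$ gives $\E_1[w^2\ell_2]\le\frac52I_0$. As $\sum_k\ell_k=1$, we obtain $\E_1[w^2]\le\frac52(m+5)I_0$. Finally, integration by parts in $x_2$ gives $(1-3q)\E_1[w^2]=2I_0$.
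\end{proof}

We now linearize at $(I,h)$. Normalize $N$ by $\E\log(N/h)=0$ and use the state
\[
z=(B,f)=\big(P-I,\ \log(N/h)\big).
\]
It belongs to the Banach space $\mathcal B$ of pairs of a traceless symmetric matrix and an even, continuous, mean-zero function on $\mathbb U$. Functions carry the supremum norm and are extended to be homogeneous of degree $0$.

Write~\eqref{eq:reduced} as $z^+=F_\nu(z)$. By the mapping property of the cosine transform, $F_\mu$ has a Lipschitz derivative on bounded sets with $\|B\|\le1/2$. We have $F_\mu(0)=0$, and $J=DF_\mu(0)$ is given by
\begin{equation}\label{eq:J}
J(B,f)=(3B-4\mathcal Qf,\ \phi_B-Af).
\end{equation}
Here $\mathcal Qf$ is the traceless part of $\sigma^{-1}\E[fw^2xx^\top]$, and
\[
\phi_B(x)=\frac{\ip{Bx}{\nabla h(x)}}{h(x)},\qquad Af(v)=w(v)\,\E\big[w(x)|\ip vx|f(x)\big].
\]
By~\eqref{eq:h}, $A$ is a Markov operator that preserves the mean.

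\begin{lemma}[The dominant modes]\label{lem:spec}
There is $\lambda=\lambda_m\in(2,3)$ which is a simple pole of the resolvent of $J$, with eigenspace
\[
\{(B,(\lambda+A)^{-1}\phi_B):\ B\text{ traceless and diagonal}\}.
\]
The rest of the spectrum lies in a disc about $0$ of radius less than $\lambda$. On the subspace where $B$ is diagonal and $f$ is unconditional, it lies in such a disc of radius less than $2$.
\end{lemma}

\begin{proof}
For $|\zeta|>1$, the operator $\zeta-J$ is invertible exactly when the map $B\mapsto(\zeta-3)B+4\mathcal Q(\zeta+A)^{-1}\phi_B$ is. This map commutes with signed permutations. So it is a scalar on traceless diagonal matrices, and a scalar on matrices with zero diagonal. These scalars are $\zeta-3+4\Theta(\zeta)$, where
\[
\Theta(\zeta)=\sum_{k\ge0}(-1)^k\tau_k\zeta^{-k-1},\qquad
\tau_k=\frac1{2\sigma}\E\big[w^2\,x^\top Bx\,A^k\phi_B\big].
\]
Here $B$ is $B^d=\mathbf e_1\mathbf e_1^\top-\mathbf e_2\mathbf e_2^\top$ or $B^o=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$. We mark the two cases by $d$ and $o$.

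\emph{Step 1: the first coefficients.} We have $w^2\phi_B=-\frac12\ip{Bx}{\nabla w^2}$. Integration by parts gives
\[
\sigma\tau_0^o=\sigma-q\,\E_1[w^2],\qquad \sigma\tau_0^d=\sigma-\tfrac12(1-q)\E_1[w^2].
\]
By~\eqref{eq:faces}, $m\sigma=(1+(m-1)q)\E_1[w^2]$. Hence
\begin{equation}\label{eq:tau}
\tau_0^o=\frac{1-q}{1+(m-1)q},\qquad \tau_0^d=1-\frac m2\tau_0^o,\qquad
\mathcal R:=1-\frac{\tau_0^d}{\tau_0^o}=\frac{m(1-3q)}{2(1-q)} .
\end{equation}
In particular $\tau_0<1$ in both cases. Lemma~\ref{lem:h} iii) yields
\begin{equation}\label{eq:numbers}
\mathcal R>0.206,\quad \tau_0^d<0.4425\quad(m=2);\qquad
\mathcal R\ge\frac{3m}{5m+27}\ge\frac3{14},\quad \tau_0^d\le\frac{11}{32}\quad(m\ge3).
\end{equation}

\emph{Step 2: $\tau_k\ge\tau_{k+1}\ge0$.} Let $\mathcal K^d$ consist of the functions in $\mathcal K$ that change sign under $\pi$. Let $\mathcal K^o$ consist of the functions that are odd in $x_1$ and in $x_2$, even in the other coordinates, and non-negative on the positive orthant.

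The operator $A$ preserves $\mathcal K^d$ by~\eqref{eq:reflect}. For $f\in\mathcal K^o$ and $v\ge0$ we have $h(v)Af(v)=\E^+[wf\Gamma]$. Here $\E^+$ is the mean over $[0,1]^m$, and $\Gamma(x,v)$ is the average over signs of
\[
\tfrac12\big[\max(x_1v_1+x_2v_2,|Z|)-\max(|x_1v_1-x_2v_2|,|Z|)\big],\qquad Z=\sum_{k\ge3}\pm x_kv_k .
\]
The kernel $\Gamma$ vanishes at $x_2=0$, is non-decreasing in $x_2$, and is homogeneous of degree $1$ in $x$. In particular $\Gamma\ge0$, so $A$ preserves $\mathcal K^o$.

Apply the divergence theorem on the cube to the field $w(x)|\ip vx|Bx$, and use~\eqref{eq:faces}. Since $B$ is symmetric and traceless, we get
\begin{equation}\label{eq:div}
\phi_B-A\phi_B=A\beta_B,\qquad \beta_B(x)=m\frac{(Bx)_k}{x_k}\ \text{ where }|x_k|=\|x\|_\infty .
\end{equation}
In each of the two cases, $\phi_B$, $\beta_B$ and $w^2x^\top Bx$ belong to the corresponding cone. The product of two members of one cone is non-negative. Thus $\tau_k\ge\tau_{k+1}\ge0$. Also $\tau_0^d>0$, since $\phi_{B^d}>0$ when $|x_1|>|x_2|$.

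\emph{Step 3: $\tau_1^o\le\frac12\tau_0^o$ if $m\ge3$, and $\tau_1^o\le0.44\,\tau_0^o$ if $m=2$.} It suffices to prove these bounds for $A\phi/\phi$ on the positive orthant, where $\phi=\phi_{B^o}=(x_1\partial_2h+x_2\partial_1h)/h$.

Let $m\ge3$, fix $v\ge0$, and put
\[
I_1=\E^+[x_1(-\partial_2w)\Gamma]=h(v)\,A\Big(\frac{x_1\partial_2h}{h}\Big)(v),\qquad
I_2=\E^+[x_1w\,\partial_{x_2}\Gamma]=v_2\partial_1h(v).
\]
Integration by parts gives $I_2-I_1=\E_2^+[x_1w\Gamma]$. Expand $mI_1$ over the faces as in~\eqref{eq:faces}. On the face $x_2=1$ we have $-\partial_2w=w\ell_2\le w$, so this face contributes at most $I_2-I_1$. On every other face, Lemma~\ref{lem:h} ii) gives
\[
\int_0^1(-\partial_2w)\Gamma\,dx_2=\int_0^1(w-w|_{x_2=1})\,\partial_{x_2}\Gamma\,dx_2\le\frac13\int_0^1w\,\partial_{x_2}\Gamma\,dx_2 .
\]
Thus $mI_1\le I_2-I_1+\frac m3I_2$, and so $I_1\le I_2/2$. Adding the same inequality with the coordinates $1$ and $2$ exchanged gives $A\phi\le\phi/2$.

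Let $m=2$. By symmetry take $v=(1,r)$ with $0\le r\le1$. On the two faces $(1,s)$ and $(s,1)$ we have $\phi=s+(1-s^2)g'/g$ and $\beta_{B^o}=2s$. At $v$, the operator $A$ integrates these functions against a multiple of $(sr+\min(s,r))/g(s)$. By Lemma~\ref{lem:h} i), this weight is non-decreasing and $\phi/(2s)$ is non-increasing. By convexity and Lemma~\ref{lem:h} ii), $g(s)/g(0)\le1+s/2$. Chebyshev's inequality for the measure $2s\,ds$ gives
\[
\frac{A\phi}{A\beta_{B^o}}\le\int_0^1\phi\,ds=\frac12+\int_0^12s\log\frac{g(s)}{g(0)}\,ds\le2-3\log\tfrac32<0.784 .
\]
With~\eqref{eq:div}, this yields $A\phi\le0.44\,\phi$.

\emph{Step 4: the roots.} In either case put
\[
\chi(\zeta)=(\zeta+1)(\zeta-3+4\Theta(\zeta))=(\zeta-1)^2-4+4U(\zeta),
\]
where
\[
U(\zeta)=\tau_0+\sum_{k\ge1}(-1)^{k-1}(\tau_{k-1}-\tau_k)\zeta^{-k}.
\]
The differences $\tau_{k-1}-\tau_k$ are non-negative, with sum at most $\tau_0<1$.

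Suppose that $\zeta$ is a non-real root with $|\zeta|\ge2$. Since $|\operatorname{Im}\zeta^{-k}|\le k2^{-k-1}|\operatorname{Im}\zeta|\le|\operatorname{Im}\zeta|/4$, the equation $\operatorname{Im}\chi=0$ forces $|\operatorname{Re}\zeta-1|\le\frac12$. Then $\operatorname{Re}(\zeta-1)^2\le-\frac32$ and $\operatorname{Re}U\le\frac{11}8\tau_0$. So $\operatorname{Re}\chi<0$, a contradiction. On $(-\infty,-2]$ we have $\chi>0$, and on $[2,\infty)$ we have $\chi'\ge2-\tau_0>0$. Hence $\chi$ has at most one root with $|\zeta|\ge2$, and such a root is positive and simple.

For real $\zeta\ge2$, Step 2 gives $\tau_0/\zeta-\tau_1/\zeta^2\le\Theta(\zeta)\le\tau_0/\zeta$. Thus $\chi^d(3)>0$. By~\eqref{eq:numbers}, $\chi^d(2.19)<0$ if $m=2$, and $\chi^d(2.4)<0$ if $m\ge3$. So $\chi^d$ has a root $\lambda$ in $(2.19,3)$ or $(2.4,3)$, respectively.

Now $0.44/2.19<0.206$ and $0.5/2.4<3/14$. By Step 3 and~\eqref{eq:numbers}, $\tau_1^o/\zeta<\mathcal R\tau_0^o=\tau_0^o-\tau_0^d$ for all $\zeta\ge\lambda$. Hence $\chi^o>\chi^d\ge0$ on $[\lambda,\infty)$. The lemma follows, because the spectrum is compact and only $\chi^d$ occurs on the unconditional subspace.
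\end{proof}

\subsection{Random Initial Conditions}

Let the $x_i=y_i(0)$ be independent with law $\mu$. The next lemma follows the finite system until one issue dominates.

\begin{lemma}[Selection of an issue]\label{lem:select}
Fix $\beta>0$. There are deterministic times
\[
t_1=\frac{\log n}{2\log\lambda}+O(1),\qquad t_1\le t_2\le t_1+\log\log n,
\]
a constant $c\in(0,1)$, and events $\mathcal E_1,\dots,\mathcal E_m$ whose union has probability at least $1-\beta-o(1)$, with the following properties for large $n$. Put $\varepsilon=\exp(-(\log n)^c)$. On $\mathcal E_b$:
\begin{enumerate}
\item[i)] $G(X(t+1))$ is not balanced for $t\le t_1$, and $C^{-1}\le\|y_j(t_1)\|/\sigma^{t_1}\le C$ for all $j$.
\item[ii)] $M_{t_2}=\sqrt m\,\mathbf e_b\mathbf e_b^\top+O(\varepsilon)$ and $\|M_{t_2}^{-1}\|\le n^{o(1)}$.
\item[iii)] Let a second initial condition in $\mathcal E_b$, marked by primes, differ only in one direction $u_i$, with $\|x_i\|_\infty$ unchanged. Put $\Delta=\|u_i-u_i'\|$, and rescale each solution so that $\avg_j\|y_j(t_2)\|=1$. Then
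\[
\|M_{t_2}-M_{t_2}'\|+\avg_j\|y_j(t_2)-y_j'(t_2)\|\le n^{-1/5}\Delta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z_t$ be the state of the finite system, and $z_t^*$ the state given by $(I,N_t^*)$. Let $d_W(\nu,\nu')$ be the Wasserstein-1 distance between the laws that $\nu$ and $\nu'$ induce on $\mathbb U$.

We first record a crude bound. For $R\ge2$, let $\mathcal N(R)$ be the set of states for which $\|P^{-1}\|\le R$ and $N$ is a norm with values in $[1/R,R]$ on $\mathbb U$. Such a norm is $CR$-Lipschitz. So, for $\nu,\nu'$ sufficiently $d_W$-close to $\mu$ and $z,z'\in\mathcal N(R)$, formula~\eqref{eq:reduced} gives
\begin{equation}\label{eq:crude}
F_\nu(z)\in\mathcal N(R^C),\qquad
\|F_\nu(z)-F_{\nu'}(z')\|\le R^C\big(\|z-z'\|+d_W(\nu,\nu')\big).
\end{equation}
The same bound holds when $M$ is included in the state.

\emph{Step 1: linearization along $z_t^*$.} Put $J_t=DF_\mu(z_t^*)$ and $\Phi(t,s)=J_{t-1}\cdots J_s$. Let $\Pi$ be the spectral projection of $J$ at $\lambda$. Both $J_t-J$ and $\lambda^{-t}J^t-\Pi$ decay exponentially. Moreover,
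\[
\Phi(t,s)=J^{t-s}+\sum_{k=s}^{t-1}J^{t-1-k}(J_k-J)\Phi(k,s).
\]
Gronwall's inequality gives $\|\Phi(t,s)\|\le C\lambda^{t-s}$. Inserting this bound in the same formula gives
\begin{equation}\label{eq:Phi}
\|\lambda^{-t}\Phi(t,s)-\Pi_s\|\le C\lambda^{-s}\theta^{t-s},\qquad \|\Pi_s\|\le C\lambda^{-s}.
\end{equation}
Here $\Pi_s$ maps into the eigenspace of $\lambda$, and $\theta\in(1/\lambda,1)$ is chosen so that also $\|J_t-J\|\le C\theta^t$.

By symmetry, $\Pi_1(B,0)=0$ if $B$ has zero diagonal, and $\Pi_1(B,0)=c_1(B,(\lambda+A)^{-1}\phi_B)$ if $B$ is traceless and diagonal. We claim that $c_1\ne0$.

Otherwise $v_t=\Phi(t,1)(B^d,0)$ satisfies $\lambda^{-t}v_t\to0$ and $v_{t+1}=Jv_t+(J_t-J)v_t$. Choose $r_0<2$ strictly larger than the moduli of all other spectral values of $J$ on the unconditional subspace. Suppose $v_t=O(r^t)$ with $r\le\lambda$. Summing the recursion backwards from infinity for $\Pi v_t$, and forwards for $(I-\Pi)v_t$, gives $v_t=O(\max(\theta r,r_0)^t)$. After finitely many repetitions, $v_t=O(r_0^t)$. However, differentiating the inequality $\log p_t\ge2^{t-1}\log p_1$ from Lemma~\ref{lem:lead} at $p_1=1$ gives $\|v_t\|\ge c2^t$. This contradiction proves the claim.

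\emph{Step 2: the events.} Put $\delta=n^{-1/2}\log n$ and $\eta=n^{-1/(m+3)}$. With probability $1-o(1)$ we have $d_W(\mu_n,\mu)\le\eta$ and, for all $0\le t\le n$,
\begin{equation}\label{eq:emp}
\sup_v\Big\|\int\sgn\ip vx\,\frac{x}{N_t^*}\,d(\mu_n-\mu)\Big\|
+\Big\|\int\frac{xx^\top}{(N_t^*)^2}\,d(\mu_n-\mu)\Big\|\le\delta .
\end{equation}
The first assertion follows by counting points in a grid of mesh $n^{-1/(m+2)}$. For the second, the integrands are uniformly bounded. The Vapnik--Chervonenkis inequality for half-spaces, with a fixed bounded weight, bounds the failure probability for each $t$ by $Cn^Ce^{-cn\delta^2}$ \cite[Ch.~II]{pollard}.

Let $\xi_0=z_1-z_1^*$ and $\xi_t=F_{\mu_n}(z_t^*)-z_{t+1}^*$ for $t\ge1$. Expanding to first order in the empirical integrals gives
\[
\xi_t=\avg_i\Xi_t(x_i)+O(\delta^2),\qquad \|\xi_t\|\le C\delta\qquad(t\le n).
\]
The maps $\Xi_t$, defined for all $t\ge0$, take values in $\mathcal B$. They are uniformly bounded, centered, and equivariant under signed permutations. Since $c_1\ne0$, we can define traceless diagonal matrices $\Psi(x)$ and $\bar B$ by
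\[
\Pi_1(\Psi(x),0)=\sum_{t\ge0}\Pi_{t+1}\Xi_t(x),\qquad \bar B=\avg_i\Psi(x_i).
\]

The function $\Psi$ is a sum of terms homogeneous of degrees $0$, $1$ and $2$. Only $P_1\propto\Sigma_0^2$ contributes to degree $2$, and its contribution is $6\Dg\big((x_k^2-\|x\|^2/m)_k\big)$. So $\Psi$ is not almost surely zero. Its covariance is permutation invariant, hence a positive multiple of the identity on traceless diagonal matrices. By the central limit theorem, there is $K$ such that, with probability at least $1-\beta-o(1)$, some $b$ satisfies
\begin{equation}\label{eq:gap}
\|\bar B\|\le\frac K{\sqrt n},\qquad \bar B_{bb}-\bar B_{kk}\ge\frac1{K\sqrt n}\quad(k\ne b).
\end{equation}
Let $\mathcal E_b$ be the event that \eqref{eq:emp}, \eqref{eq:gap} and $d_W(\mu_n,\mu)\le\eta$ hold.

\emph{Step 3: growth of the noise.} Put $d_t=z_t-z_t^*$ and $D_t=\delta+\max_{1\le s\le t}\|d_s\|$. Suppose that $D_t$ is small. The gradient of $H_{t-1}$ at $v$ is $\int\sgn\ip vx\,x/N_{t-1}\,d\mu_n$. By~\eqref{eq:emp}, it is within $CD_t$ of its counterpart on the symmetric trajectory, which is Lipschitz away from the origin. Hence $N_t-N_t^*$ has Lipschitz norm at most $CD_t$ on $\mathbb U$.

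Consider the integrals defining $\Sigma$ and $H(P\,\cdot)$, taken against $\mu_n-\mu$. Replacing $N_t$ by $N_t^*$ changes them by $O(\eta D_t)$. Then replacing $P_t$ by $I$ changes them by $O(\delta D_t)$, by~\eqref{eq:emp}. So $F_{\mu_n}(z_t)-F_\mu(z_t)=\xi_t+O(\eta D_t)$, and
\[
d_{t+1}=J_td_t+\xi_t+O\big(D_t(D_t+\eta)\big).
\]
Fix a small $\alpha>0$, and let $t_0$ be the last time with $\lambda^{t_0}\le n^{1/2-\alpha}$. Induction with~\eqref{eq:Phi} gives, for $t\le t_0$, first $D_t\le C\delta\lambda^t$ and then
\begin{equation}\label{eq:expand}
d_t=\lambda^t\Pi_1(\bar B,0)+O\big(\delta\lambda^t(\theta^t+t\eta+\delta\lambda^t)\big).
\end{equation}

Let $\bar z_t$ be the infinite-population trajectory with $\bar z_1=z_1^*+(\bar B,0)$. Lemma~\ref{lem:lead} applies to it. While $b_t=\lambda^t\|\bar B\|$ is below a small constant, the same induction gives
\begin{equation}\label{eq:expandbar}
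\bar z_t-z_t^*=\lambda^t\Pi_1(\bar B,0)+O\big(b_t(\theta^t+b_t)\big).
\end{equation}
Choose $\alpha$ so small that $\theta^{t_0}$ and $\eta$ are at most $n^{-2\alpha}$. Then $\|z_t-\bar z_t\|\le n^{-2\alpha+o(1)}$ for $t\le t_0$.

By Lemma~\ref{lem:spec}, $\mathcal B$ has an equivalent norm in which $\|J\|\le\lambda^{5/4}$. In this norm, $F_\mu$ is $\lambda^{3/2}$-Lipschitz on a ball about $0$ of small radius $\epsilon_1$, depending only on $m$. Let $t_1$ be the last time with $\lambda^{t_1}\le\epsilon_0\sqrt n$, where $\epsilon_0$ is small in terms of $K$ and $\epsilon_1$.

For $t_0\le t\le t_1$, the state $\bar z_t$ lies in the ball of radius $\epsilon_1/2$. As long as $z_t$ lies in the ball of radius $\epsilon_1$, \eqref{eq:crude} gives
\[
\|z_{t+1}-\bar z_{t+1}\|\le\lambda^{3/2}\|z_t-\bar z_t\|+C\eta .
\]
Since $\lambda^{t_1-t_0}\le Cn^\alpha$, the state $z_t$ does stay in that ball, and
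\begin{equation}\label{eq:close}
\max_{1\le t\le t_1}\|z_t-\bar z_t\|\le n^{-\alpha/3},\qquad \sum_{t=1}^{t_1}(\|z_t\|+\eta)\le C .
\end{equation}

In particular, $P_t$ is close to $I$ for all $t\le t_1$. Three of the $u_j$ have directions close to three coplanar directions at mutual angles of $120^\circ$. As $\sgn X_{jk}(t+1)=\sgn(u_j^\top P_tu_k)$, these agents form a triangle with three negative links.

In~\eqref{eq:model}, the matrix $S/\avg_k|\ip{y_j}{y_k}|$ has eigenvalues $\sigma\exp(O(\|z_t\|+\eta))$. The norms $\|y_j(1)\|$ lie between two positive constants. So~\eqref{eq:close} completes the proof of i).

\emph{Step 4: one issue takes over.} By \eqref{eq:gap}, \eqref{eq:expandbar} and Lemma~\ref{lem:lead}, for small $\epsilon_0$ we have $(\bar P_{t_1})_{bb}/(\bar P_{t_1})_{kk}\ge1+c$ for all $k\ne b$.

Up to normalization, $M_{t_1}$ is the product of $M_1$ and the factors $\Sigma_tP_t/\sigma=I+O(\|z_t\|+\eta)$. These factors have bounded inverses, and their deviations from $I$ have bounded sum. Therefore:
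\begin{itemize}
\item[$(**)$] between two such trajectories, $M_{t_1}$ differs by at most $C$ times the sum of the differences of $M_1$ and of the factors.
\end{itemize}
This gives $\|M_{t_1}-\bar M_{t_1}\|\le n^{-\alpha/4}$, where $\bar M_t=\bar P_t^{1/2}$.

Put $t_2=t_1+\lfloor\epsilon_2\log\log n\rfloor$. For small $\epsilon_2>0$, \eqref{eq:crude} keeps both trajectories in $\mathcal N(\exp\sqrt{\log n})$ until $t_2$. It also shows that errors grow only by a factor $n^{o(1)}$ between $t_1$ and $t_2$. Hence $\|M_{t_2}-\bar M_{t_2}\|\le n^{-\alpha/5}$. By Lemma~\ref{lem:lead},
\[
(\bar P_{t_2})_{kk}\le m(1+c)^{-2^{t_2-t_1}}\qquad(k\ne b).
\]
This proves ii).

\emph{Step 5: the influence of one agent.} In the setting of iii), $d_W(\mu_n,\mu_n')\le\Delta/n$. Put $e_t=z_t-z_t'$, so that $\|e_1\|\le C\Delta/n$. There is a constant $t_*$ such that $z_t$, $z_t'$ and $z_t^*$ lie in the $\epsilon_1$-ball for $t_*\le t\le t_1$. By~\eqref{eq:crude}, $\|e_t\|\le C\Delta/n$ for $t\le t_*+1$.

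Let $J^{(n)}$ be the operator~\eqref{eq:J} with $\mu_n$ in place of $\mu$ in $A$ and $\mathcal Q$, and with its second component re-centered. For $t_*\le t\le t_1$ and $x\in\mathbb U$, \eqref{eq:emp} shows that all subgradients of $H_t$ on the segment from $P_tx$ to $P_t'x$ are within $C\epsilon_1$ of $\nabla h(x)$. The mean value theorem gives
\[
e_{t+1}=J^{(n)}e_t+O(\epsilon_1\|e_t\|+\Delta/n).
\]
The second component of $J^{(n)}e$ has Lipschitz norm at most $C\|e\|$. Hence $\|(J^{(n)}-J)J^{(n)}\|\le C\eta$. Using the last display at two consecutive times, we obtain
\[
e_{t+1}=Je_t+O\big(\epsilon_1\|e_t\|+\epsilon_1\|e_{t-1}\|+\Delta/n\big).
\]
The implied constants depend only on $m$. So, if $\epsilon_1$ was chosen small enough, then $\|e_t\|\le C\lambda^{3t/2}\Delta/n\le Cn^{-1/4}\Delta$ for $t\le t_1$. By $(**)$ and~\eqref{eq:crude}, the differences in $z_{t_2}$ and $M_{t_2}$ are at most $n^{-1/4+o(1)}\Delta$. Now iii) follows from~\eqref{eq:rep}, since agent $i$ itself contributes at most $n^{-1+o(1)}\Delta$ to the average.
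\end{proof}

Social balance involves every triangle, so it is not enough that most agents join a faction. Lemma~\ref{lem:select} iii) lets us control all of them.

\begin{thm}[Social balance with high probability]\label{thm:main}
Fix $m\ge2$, and let the entries of $Y(0)$ be independent and uniform on $[-1,1]$. Let $\lambda_m\in(2,3)$ be as in Lemma~\ref{lem:spec}, and put
\[
\gamma_m=\frac{\log(1/\sigma)}{2\log\lambda_m}>0 .
\]
With probability tending to one as $n\to\infty$, the following statements hold.
\begin{enumerate}
\item[a)] $X(t)$ is non-vanishing, and $Y(t)\to\rho a^\top$ with $\rho\in\{\pm1\}^n$ and $a\ne0$.
\item[b)] $G(X(t))$ is balanced exactly for $t\ge T_n$, where
\[
\Big|T_n-\frac{\log n}{2\log\lambda_m}\Big|\le4\log\log n .
\]
\item[c)] The norm $\|a\|$ and all the limits $\lim_t|X_{ij}(t)|$ are $n^{-\gamma_m+o(1)}$.
\item[d)] There is an issue $b$ with $|a_b|/\|a\|=1-o(1)$. Apart from $o(n)$ agents, the two factions are $\{i:Y_{ib}(0)>0\}$ and $\{i:Y_{ib}(0)<0\}$.
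\end{enumerate}
\end{thm}

\begin{proof}
Fix $\beta>0$ and apply Lemma~\ref{lem:select}. Chernoff's bound, applied over a net of mesh $1/n$ and dyadic values of $s$, shows that with probability $1-o(1)$,
\begin{equation}\label{eq:slab}
\#\{j:|\ip v{u_j}|\le s\}\le C(ns+\log n)\qquad\text{for all unit vectors }v\text{ and all }s>0 .
\end{equation}
Add this condition to each $\mathcal E_b$, and rescale the opinions as in Lemma~\ref{lem:select} iii). Put
\[
t_3=t_2+\lceil2\log\log n\rceil,\qquad s_n=\frac1{n\log n}.
\]
Below, $L$ stands for $(\log n)^C$ and $\Lambda$ for $\exp(C(\log\log n)^2)$, where $C$ may change from line to line. Note that $\Lambda\varepsilon\to0$. By Lemma~\ref{lem:finite} and Lemma~\ref{lem:select} i),
\begin{equation}\label{eq:size}
\max_j\|y_j(t)\|\le L,\qquad \gm_j\|y_j(t)\|\ge1/L\qquad(t_2\le t\le t_3+1).
\end{equation}
For the same reason, the factor removed by the rescaling lies between $\sigma^{t_1}/L$ and $C\sigma^{t_1}$.

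Call a time $t\in[t_2,t_3]$ \emph{regular} if $\|M_tu_j\|\ge s_n$ for all $j$. The time $t_2$ is regular by Lemma~\ref{lem:select} ii). At a regular time, apply~\eqref{eq:slab} to the top right singular vector of $M_t$ and sum over dyadic $s\ge s_n$. This gives
\begin{equation}\label{eq:inv}
\avg_j\|M_tu_j\|^{-1}\le L .
\end{equation}
Write $M_{t+1}=S_tM_t/\kappa_t$, where $\kappa_t=\|S_tM_t\|_F/\sqrt m$. We have $\|S_tM_tu_j\|\ge\|M_tu_j\|\,\hat y_j^\top S_t\hat y_j$. Taking geometric means and using Lemma~\ref{lem:finite} iii), \eqref{eq:size} and \eqref{eq:inv}, we get $1/L\le\kappa_t\le L$ at regular times.

\emph{Step 1: all times up to $t_3$ are regular with high probability.} Fix an issue $b$, an agent $i$ and a time $t\in(t_2,t_3]$. Let $\mathcal A\subset\mathcal E_b$ be the event that $t_2,\dots,t-1$ are regular and $\|M_tu_i\|<s_n$.

On $\mathcal A$ we have $M_t=ZM_{t_2}$, where $Z$ is the product of the matrices $S_s/\kappa_s$ for $t_2\le s<t$, and $\|Z\|\le\Lambda$. By Lemma~\ref{lem:select} ii), all columns of $M_t$ except column $b$ have norm at most $\Lambda\varepsilon$. Since $\|M_t\|_F^2=m\ge2$, it follows that
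\begin{equation}\label{eq:onA}
\|M_t\mathbf e_b\|\ge1,\qquad |u_{ib}|\le\Lambda\varepsilon,\qquad \|M_{t_2}u_i\|\le\Lambda\varepsilon .
\end{equation}

Take two initial conditions in $\mathcal A$ that differ only in $u_{ib}$, by an amount $\Delta$. Put
\[
\mathcal D_s=\|M_s-M_s'\|+\avg_j\|y_j(s)-y_j'(s)\| .
\]
For $s<t$, the quantities $S_s$, $\kappa_s$ and $M_{s+1}$ differ by at most $L\mathcal D_s$. In the formula
\[
y_j(s+1)=\frac{S_sM_su_j}{\avg_k|\ip{y_k(s)}{M_su_j}|},
\]
the numerator and the denominator differ by at most $L(\mathcal D_s+\Delta)$. By~\eqref{eq:size}, the quotient has norm at most $L$, so the denominator is at least $\|M_{s+1}u_j\|/L$. Thus~\eqref{eq:inv} gives $\mathcal D_{s+1}\le L(\mathcal D_s+\Delta)$ whenever $s+1<t$. It follows that $\|Z-Z'\|\le\Lambda\Delta$.

Using~\eqref{eq:onA} and Lemma~\ref{lem:select} iii), we conclude that
\begin{align*}
\Delta\le\|M_t(u_i-u_i')\|
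&\le2s_n+\|Z(M_{t_2}-M_{t_2}')u_i'\|+\|(Z-Z')M_{t_2}'u_i'\|\\
&\le2s_n+\Lambda(n^{-1/5}+\varepsilon)\Delta .
\end{align*}
Hence $\Delta\le4s_n$ for large $n$.

By~\eqref{eq:onA}, on $\mathcal A$ the point $u_i$ does not lie on a face $x_b=\pm1$. On any other face, $u_{ib}$ is uniform on $[-1,1]$ given the other coordinates of $u_i$, the radius $\|x_i\|_\infty$ and the other agents. Fubini's theorem gives $\mathsf{Prob}(\mathcal A)\le2s_n$. The sum over $b$, $i$ and $t$ is $O(\log\log n/\log n)=o(1)$.

\emph{Step 2: regularity implies balance.} Suppose that $\mathcal E_b$ holds and that all times in $[t_2,t_3]$ are regular. For any orthogonal projection $Q$, \eqref{eq:size} and \eqref{eq:inv} give
\begin{equation}\label{eq:Q}
\|QS_t\|\le L\avg_j\frac{\|QM_tu_j\|}{\|M_tu_j\|}\le L\|QM_t\| .
\end{equation}

Let $\varepsilon_t$ be the second singular value of $M_t$. First let $Q$ annihilate exactly the top left singular line of $M_t$. Then~\eqref{eq:Q} bounds the second eigenvalue of $S_t$ by $L\varepsilon_t$. The product of the two largest singular values is submultiplicative, so $\varepsilon_{t+1}\le L\varepsilon_t^2$. Since $\varepsilon_{t_2}\le C\varepsilon$, we obtain
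\[
\varepsilon_{t_3}\le\exp(-2^{t_3-t_2})=o(s_n).
\]
Next let $Q=I-\mathbf e_b\mathbf e_b^\top$. Then~\eqref{eq:Q} gives $\|QM_{t+1}\|\le L\|QM_t\|$, and so $\|QM_{t_3}\|\le\Lambda\varepsilon=o(1)$.

Since $t_3$ is regular, the first bound shows that every $y_j(t_3)$ makes an angle $o(1)$ with the top left singular line of $M_{t_3}$. The second shows that this line makes an angle $o(1)$ with $\mathbf e_b$. So there are signs $\rho_j$ such that all $\rho_jy_j(t_3)$ lie in a convex cone of aperture $o(1)$ about $\mathbf e_b$. Thus $G(X(t_3+1))$ is balanced.

Theorem~\ref{thm:global} b) now gives a), and its proof shows that balance persists once it is reached. Together with Lemma~\ref{lem:select} i), we get $t_1<T_n\le t_3+1$. This proves b).

By Lemma~\ref{lem:finite} i), $\|y_j(t_3+1)\|^2\ge\frac12\avg_k\|y_k(t_3)\|^2\ge1/L$ for every $j$. The limit $a$ lies in the convex hull of the $\rho_jy_j(t_3+1)$, which lie in the same cone. Hence $|a_b|/\|a\|=1-o(1)$, and $1/L\le\|a\|\le L$ in the rescaled units. Since $\sigma^{t_1}$ is of order $n^{-\gamma_m}$ and $|X_{ij}(t)|\to\|a\|^2/\|a\|_1$, statement c) follows.

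Finally, $M_{t_3}u_j=u_{jb}M_{t_3}\mathbf e_b+O(\Lambda\varepsilon)$. So $\rho_j\sgn(u_{jb})$ takes the same value for all $j$ with $|u_{jb}|\ge\sqrt\varepsilon$. By~\eqref{eq:slab}, only $o(n)$ agents violate this inequality, which proves d).

All conclusions hold with probability at least $1-\beta-o(1)$, and $\beta$ was arbitrary.
\end{proof}

\begin{remark}
The model is homogeneous, so Theorem~\ref{thm:main} holds for the uniform law on any fixed interval $[-r,r]$. This is the sampling law used in~\cite{liu}. The case $m=1$ is solved there: balance is reached in one step.
\end{remark}

\begin{remark}
The experiment in~\cite{liu} tests whether all appraisals exceed $0.001$ in absolute value. By c), the limiting appraisals are non-zero with high probability, but fall below any fixed threshold as $n$ grows. Statement d) refines the opinion partisanship observed in~\cite{liu}. An agent's faction determines its limiting opinion on every issue, but in a large uniformly sampled group almost all of the disagreement concerns one issue.
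\end{remark}

\section{Examples}

The following examples are exact computations from~\eqref{eq:model}.

\begin{example}[Exceptional initial conditions]
Three unit vectors in the plane at mutual angles of $120^\circ$ satisfy $Y^+=\frac34Y$. Their opinions vanish and their network is never balanced. Every $Y\in\mathcal S_{nz\text{-}row}$ whose rows are pairwise equal, opposite or orthogonal is an equilibrium. So zero limits and several orthogonal groups both occur in Theorem~\ref{thm:global} a), and balance cannot be expected from every initial condition.
\end{example}

\begin{example}[Sign-consensus]
Let $Y(0)$ have rows $(2,1)$ and $(2,-1)$. Then $Y(t)$ has rows $(2,\pm b_t)$, where $b_{t+1}=b_t^3/4>0$. The network is always balanced, and both opinions tend to $(2,0)$. Yet the sign vectors of the two rows are never equal or opposite. Thus \emph{modulus sign-consensus}, listed in \cite[Theorem 2]{liu} as a further equivalent condition, does not follow from the other conditions. For this reason it is omitted from Theorem~\ref{thm:global} b).
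\end{example}

\section{Conclusion}

In the interplay model of~\cite{liu}, opinions and appraisals converge from every initial condition without zero rows. For a fixed number of issues and independent uniform initial opinions, the non-vanishing appraisal condition holds with probability tending to one as the group grows. The whole group then splits, after a logarithmic time, into two factions determined essentially by a single issue. We have not proved that the exceptional initial conditions have measure zero for each fixed $n$. That question remains open, as do the cases of other initial laws and of a number of issues that grows with $n$.

\end{document}
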